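\documentclass[preprint,12pt]{elsarticle}
\usepackage[marginratio=1:1,height=9in,width=6.5in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}

\newcommand{\ve}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\nx}{\nabla_x}
\newcommand{\lam}{\lambda}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\tp}{^{\top}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for flow matching of Ornstein--Uhlenbeck processes via one random direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Fokker--Planck (FP) equation can be simulated by fitting the velocity field of a deterministic flow. For the Ornstein--Uhlenbeck process in $d$ dimensions, Zhou, Osher, and Li proved that gradient descent on the one-step empirical flow matching loss converges linearly with probability at least $1-\delta$. This work gives a short and self-contained proof of their theorem. We first compare the empirical and population losses along one random direction, which replaces the random matrix theorem in the original proof by a ratio of volumes and a scalar Gaussian integral. Next, we solve the gradient descent iteration exactly. The argument covers all the original step sizes and gives the original iteration count. It also shows that $128(5d-\log\delta)$ samples suffice, whatever the mean and the nondegenerate covariance of the initial Gaussian distribution.
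\end{abstract}

\end{frontmatter}

\section{Introduction}
Computing the density of a diffusion process is a basic task in statistical physics and stochastic control. The density solves a Fokker--Planck (FP) equation, which is out of reach of grid-based methods in high dimensions. One alternative is to transport particles along a deterministic velocity field built from the drift and the score function \cite{shen2022self,boffi2023probability}. Zhou, Osher, and Li \cite{zhou2025simulating} learn this field from a mean field control (MFC) problem, which they call the flow matching problem.

Their convergence result \cite[Theorem 1]{zhou2025simulating} concerns gradient descent for one time step of the Ornstein--Uhlenbeck (OU) process. The proof splits the population and empirical losses into rows, derives the critical point systems of both, and bounds the population Hessian. It transfers these bounds to the empirical Hessian through a theorem on sub-Gaussian random matrices \cite[Theorem 4.6.1]{vershynin2018high}, and finishes with a gradient dominance inequality and a Taylor expansion. All the probabilistic work is done by the cited theorem, which controls every direction at once. {\em Is it enough to look at a single direction?}

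This work shows that it is, provided that the direction is random. If the empirical loss is far from the population loss in some direction, then it is far on a fraction $8^{-(d+1)}$ of the unit ball. In a fixed direction, such a deviation has a probability that is exponentially small in the number of samples. Fubini's theorem combines these two facts, and convergence then follows from an exact formula for the iterates. The proof quotes no result on random matrices or convex optimization. Since it measures relative deviations, it also removes the dependence of the sample size on the initial distribution.

\subsection*{Related work}
The exact formula for gradient descent on a quadratic loss is classical. It is used for least squares with random design in \cite{kuzborskij2021role} and for a Gaussian population flow matching loss in \cite{ahamed2026preconditioned}. Least squares with an intercept and whitened inputs is analyzed in \cite{sattar2019quickly}. The later work \cite{zhou2026parametric} on score-based normalizing flows studies a different algorithm, in which linear least-squares solves take the place of training.

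Relative deviation bounds for empirical second moment matrices are well known \cite{oliveira2016lower,barzilai2024simple}, and the bound \eqref{eq:comparison} below is not new apart from its constants. The standard derivation combines an $\ve$-net, Bernstein's inequality, and a union bound \cite{vershynin2018high}. The closest argument to ours is that of Zhivotovskiy \cite[Proposition 2]{zhivotovskiy2024dimension}, which builds on the PAC-Bayesian method of Catoni and coauthors. It replaces the net by a pair of vectors distributed uniformly on balls, and applies the variational formula for the relative entropy together with Orlicz norm estimates. We keep the uniform distribution on a ball, but use one vector and estimate one probability in two ways. Shrinking a convex body toward an optimizer and comparing volumes is the device of Blum and Kalai \cite{blum1999universal} for universal portfolios. Detecting an extreme eigenvalue from a quadratic form at a random vector goes back at least to Dixon \cite{dixon1983estimating}. The contribution here is to combine these ideas into a short, complete proof of the convergence theorem.

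Section \ref{sec:background} recalls the flow matching problem and the theorem of \cite{zhou2025simulating}. Section \ref{sec:convergence} proves a stronger form of that theorem, and Section \ref{sec:conclusion} compares the proofs.

\section{Theoretical background}\label{sec:background}
This section fixes the setting, with the notation of \cite{zhou2025simulating}. We write $\abs{\cdot}$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $\norm{\cdot}_2$ for the operator norm. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

\subsection{Flow matching for the Ornstein--Uhlenbeck process}
Let $b(x)=B_1x+b_0$ with $B_1\in\RR^{d\times d}$ and $b_0\in\RR^d$, and let
$$\rd x_t=b(x_t)\,\rd t+\sqrt{2\gamma}\,\rd W_t,\qquad x_0\sim\rho_0=N(\mu_0,\Sigma_0),$$
where $\Sigma_0$ is positive definite. The density $\rho$ of $x_t$ is transported by the velocity field $b-\gamma\nx\log\rho$, and the initial score is $\nx\log\rho_0(x)=-\Sigma_0^{-1}(x-\mu_0)$. After one forward Euler step, the MFC problem amounts to fitting an affine field $\Theta_1x+\theta_0$ to this velocity at $t=0$. We collect the parameters in the matrix $\theta=[\theta_0,\Theta_1]\in\RR^{d\times(d+1)}$. The residual is
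\begin{equation}\label{eq:residual}
R(x;\theta)=\Theta_1x+\theta_0-(B_1x+b_0)-\gamma\Sigma_0^{-1}(x-\mu_0).
\end{equation}
For i.i.d.\ samples $x^{(1)},\ldots,x^{(N_x)}$ from $\rho_0$, the population and empirical losses are
$$L(\theta)=\EE_{x\sim\rho_0}\abs{R(x;\theta)}^2,\qquad \hL(\theta)=\frac1{N_x}\sum_{n=1}^{N_x}\abs{R(x^{(n)};\theta)}^2.$$
The samples are drawn once, and gradient descent with step size $\eta>0$ reads
\begin{equation}\label{eq:GD}
\theta^{(k+1)}=\theta^{(k)}-\eta\nabla_\theta\hL(\theta^{(k)}).
\end{equation}

\subsection{The convergence theorem of Zhou, Osher, and Li}
Let $\sigma_0$ be the least eigenvalue of $\Sigma_0$. The rate of convergence is expressed through
$$\lam_0=\frac12\left(1+\sigma_0+|\mu_0|^2-\sqrt{(1+\sigma_0+|\mu_0|^2)^2-4\sigma_0}\right),$$
which is the smaller root of $P(\lam)=(1-\lam)(\sigma_0-\lam)-\lam|\mu_0|^2$. Since $P(0)>0$, $P(1)\le0$, and $P(\sigma_0)\le0$, we have $0<\lam_0\le\min(1,\sigma_0)$.

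For $\ve>0$ and $\delta\in(0,1)$, \cite[Theorem 1]{zhou2025simulating} states that if
\begin{equation}\label{eq:original}
N_x=\Omega\left(\lam_0^{-2}(d-\log\delta)\right)\quad\text{and}\quad
\eta\le\frac{4/3}{8(1+|\mu_0|^2)+4\norm{\Sigma_0}_2+\lam_0},
\end{equation}
then $\Pr(\hL(\theta^{(K)})\le\ve)\ge1-\delta$ after $K=\Omega(\log(\ve^{-1})(\eta\lam_0)^{-1})$ steps. The last $\Omega$ refers to small $\ve$ and absorbs the size of the initial loss, as the final line of the proof in \cite{zhou2025simulating} shows.

\section{Convergence analysis}\label{sec:convergence}
In this section, we prove the theorem under weaker assumptions and with every constant explicit. Set $\Lambda_0=1+|\mu_0|^2+\norm{\Sigma_0}_2$.

\begin{theorem}\label{thm:convergence}
Let $\ve>0$ and $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:assumptions}
N_x\ge128\,(5d-\log\delta)\quad\text{and}\quad 0<\eta\le\frac1{3\Lambda_0}.
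\end{equation}
With probability at least $1-\delta$, the iterates \eqref{eq:GD} satisfy
\begin{equation}\label{eq:rate}
\hL(\theta^{(K)})\le(1-\eta\lam_0)^{2K}\,\hL(\theta^{(0)})\le\tfrac32\,e^{-2\eta\lam_0K}L(\theta^{(0)})
\end{equation}
for all $\theta^{(0)}$ and all $K\ge0$. In particular,
\begin{equation}\label{eq:steps}
\Pr\left(\hL(\theta^{(K)})\le\ve\right)\ge1-\delta
\quad\text{whenever}\quad
K\ge\frac1{2\eta\lam_0}\log\frac{3L(\theta^{(0)})}{2\ve}.
\end{equation}
\end{theorem}

\begin{proof}
\noindent\emph{Step 1.} We bound the population second moment matrix. For $x\sim\rho_0$, let
$$z=\begin{bmatrix}1\\x\end{bmatrix},\qquad
M=\EE[zz\tp]=\begin{bmatrix}1\\\mu_0\end{bmatrix}\begin{bmatrix}1\\\mu_0\end{bmatrix}\tp+\begin{bmatrix}0&0\\0&\Sigma_0\end{bmatrix}.$$
The triangle inequality gives $\norm{M}_2\le\Lambda_0$. Replacing $\Sigma_0$ by $\sigma_0I_d$ can only decrease $M$. Once $\mu_0$ is rotated onto the first axis, the resulting matrix is the direct sum of $\sigma_0I_{d-1}$ and
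$\left[\begin{smallmatrix}1&|\mu_0|\\|\mu_0|&\sigma_0+|\mu_0|^2\end{smallmatrix}\right]$,
and the latter block has characteristic polynomial $P$. As $\lam_0\le\sigma_0$, we obtain
\begin{equation}\label{eq:M_bounds}
\lam_0I\preceq M\preceq\Lambda_0I.
\end{equation}

\noindent\emph{Step 2.} We compare $M$ with its empirical version $\hM=\frac1{N_x}\sum_nz^{(n)}z^{(n)\top}$, where $z^{(n)}$ is the value of $z$ at $x^{(n)}$. The claim is
\begin{equation}\label{eq:comparison}
\Pr\left(\tfrac12M\preceq\hM\preceq\tfrac32M\right)\ge1-2\cdot8^{d+1}e^{-N_x/128}.
\end{equation}
The event in \eqref{eq:comparison} is $\norm{A}_2\le\frac12$, where $A=M^{-1/2}\hM M^{-1/2}-I$. Draw $u$ uniformly from the unit ball of $\RR^{d+1}$, independently of the samples. We estimate $p=\Pr(|u\tp Au|>\frac14)$ in two ways.

First, fix the samples, and let $w$ be a unit eigenvector of $A$ with $|w\tp Aw|=\norm{A}_2$. The ball with center $\frac78w$ and radius $\frac18$ lies in the unit ball, so it contains $u$ with probability $8^{-(d+1)}$. On this ball, $|u-w|\le\frac14$ and $|u+w|\le2$, so that
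$$|u\tp Au|=\abs{w\tp Aw+(u-w)\tp A(u+w)}\ge\tfrac12\norm{A}_2.$$
Therefore, $p\ge8^{-(d+1)}\Pr(\norm{A}_2>\frac12)$.

Next, fix $u$. Then $u\tp Au$ is the average of $N_x$ independent copies of $Y^2-\EE Y^2$, where $Y=u\tp M^{-1/2}z$. Being affine in $x$, the variable $Y$ has the law of $a+\sqrt\tau g$, where $g\sim N(0,1)$, $\tau\ge0$, and $a^2+\tau=\EE Y^2=|u|^2\le1$. Take $t=\pm\frac1{16}$ and $r=2t\tau$, so that $|r|\le\frac12$ and hence $-r-\log(1-r)\le r^2$. The Gaussian integral $\EE e^{\beta g+rg^2/2}=(1-r)^{-1/2}e^{\beta^2/(2-2r)}$ with $\beta=2ta\sqrt\tau$ yields
$$\log\EE e^{t(Y^2-\EE Y^2)}=\frac{2t^2a^2\tau}{1-r}-\frac{r+\log(1-r)}2\le2t^2(2a^2\tau+\tau^2)\le2t^2(a^2+\tau)^2\le\frac1{128}.$$
Markov's inequality for $\exp(tN_x\,u\tp Au)$, with both signs of $t$, gives
$$p\le2e^{N_x/128-N_x/64}=2e^{-N_x/128}.$$
The two bounds on $p$ prove \eqref{eq:comparison}.

\noindent\emph{Step 3.} We solve the iteration. By \eqref{eq:residual}, $R(x;\theta)=(\theta-\theta^*)z$ with $\theta^*=[b_0-\gamma\Sigma_0^{-1}\mu_0,\ B_1+\gamma\Sigma_0^{-1}]$. Hence
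$$L(\theta)=\big|(\theta-\theta^*)M^{1/2}\big|^2,\qquad
\hL(\theta)=\big|(\theta-\theta^*)\hM^{1/2}\big|^2,\qquad
\nabla_\theta\hL(\theta)=2(\theta-\theta^*)\hM.$$
Each step of \eqref{eq:GD} multiplies $\theta-\theta^*$ on the right by $I-2\eta\hM$, which commutes with $\hM^{1/2}$. Thus
\begin{equation}\label{eq:exact}
\hL(\theta^{(K)})=\big|(\theta^{(0)}-\theta^*)\hM^{1/2}(I-2\eta\hM)^K\big|^2\le\big\|I-2\eta\hM\big\|_2^{2K}\,\hL(\theta^{(0)}).
\end{equation}
Since $2\cdot8^{d+1}\le128^d\le e^{5d}$, the event in \eqref{eq:comparison} has probability at least $1-\delta$. On this event, $\hL\le\frac32L$, and \eqref{eq:assumptions} and \eqref{eq:M_bounds} give
$$\eta\lam_0I\preceq\eta M\preceq2\eta\hM\preceq3\eta M\preceq I.$$
So $\|I-2\eta\hM\|_2\le1-\eta\lam_0$, and \eqref{eq:exact} implies \eqref{eq:rate} and \eqref{eq:steps}.
\end{proof}

Theorem \ref{thm:convergence} contains \cite[Theorem 1]{zhou2025simulating}. Indeed, $\lam_0\le1$, so any $N_x\ge640\lam_0^{-2}(d-\log\delta)$ satisfies \eqref{eq:assumptions}. The denominator in \eqref{eq:original} exceeds $4\Lambda_0$, so every step size allowed there satisfies \eqref{eq:assumptions} too. Finally, for $\ve\le\frac12$, the condition in \eqref{eq:steps} holds as soon as
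$$K\ge C_0\log(\ve^{-1})(\eta\lam_0)^{-1},\qquad C_0=\tfrac12\log_2\max\big(2,\,3L(\theta^{(0)})\big).$$

We add two remarks that are not needed for the theorem. First, $L\le2\hL$ on the event in \eqref{eq:comparison}, so the population loss decays at the same rate.

Second, the order $d-\log\delta$ of the sample size cannot be lowered. Take $\mu_0=0$, $\Sigma_0=I_d$, and $\eta=\frac1{10}$, which is allowed in \eqref{eq:original}. If $|x^{(1)}|^2>10N_x$, then $\hM$ has an eigenvalue $\lam>10$, with some unit eigenvector $w$. The identity in \eqref{eq:exact} gives
$$\hL(\theta^{(K)})\ge\lam\,(\lam/5-1)^{2K}\big|(\theta^{(0)}-\theta^*)w\big|^2,$$
which diverges for Lebesgue-almost every $\theta^{(0)}$. By Fubini's theorem, almost every $\theta^{(0)}$ leads to divergence with probability at least $\Pr(\chi_d^2>10N_x)$. A guarantee such as \eqref{eq:steps} therefore forces $10N_x$ to be at least the $(1-\delta)$-quantile of $\chi^2_d$. For $\delta\le\frac12$, this quantile is at least the median of $\chi_d^2$ and at least the $(1-\delta)$-quantile of $\chi_1^2$, which are of order $d$ and $-\log\delta$ respectively.

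\section{Conclusion and discussions}\label{sec:conclusion}
We have proved the convergence theorem for flow matching of the OU process from first principles. Two changes account for the simplification. On the optimization side, the identity \eqref{eq:exact} replaces the splitting into rows, both critical point systems, the gradient dominance inequality, and the Taylor expansion. On the probabilistic side, the two estimates of $p$ replace the random matrix theorem, along with the nets or entropy duality and the Orlicz norms used to prove it.

The second change also explains the better sample size. The theorem cited in \cite{zhou2025simulating} is stated for centered isotropic vectors. Applying it to $z$ takes a further reduction, and the resulting bound on $\|\hM-M\|_2$ has a constant that depends on $\mu_0$ and $\Sigma_0$. Requiring this absolute error to be a fraction of $\lam_0$ then costs the factor $\lam_0^{-2}$. Step 2 needs no centering, and it asks only for a fixed relative error.

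Like the original result, Theorem \ref{thm:convergence} covers one time step, an affine velocity field, and a fixed set of samples. Over several time steps, the particles and their scores depend on the earlier parameters, and the loss is no longer quadratic. That case requires a different argument.

\end{document}
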